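\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25.4mm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\deq}{\overset{d}{=}}

\begin{document}

\title{Chatterjee's rank correlation for Student-$t$ copulas\\ by reduction to the median}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fuchs \cite{Fuchs} recently expressed Chatterjee's rank correlation $\xi$ of the Student-$t$ copula through two ${}_4F_3$ series. We give a short proof of this theorem for all parameter values. By definition, $1-\xi$ averages a conditional variance over all thresholds of the response. We show that the median is the only threshold needed, provided that the correlation parameter is randomized by a beta variable. This takes no integration: after multiplication by an independent chi variable, the two random variables to be compared are the same normal variance mixture. At the median, one integration by parts gives Euler's hypergeometric integral, and the theorem follows by expanding it. We also give a new proof, by a maximum principle, that $\xi$ is strictly decreasing in the degrees of freedom.
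\end{abstract}

\section{Introduction}\label{sec:intro}

The Student-$t$ copula $C_{\nu,\rho}$, where $\nu>0$ and $|\rho|<1$, describes two correlated normal variables that share a random scale. It is the copula of
\begin{equation}\label{eq:model}
 (X,Y)=\frac{1}{\sqrt S}\,\bigl(Z,\ \rho Z+\sigma \widetilde Z\bigr),\qquad \sigma=\sqrt{1-\rho^2},
\end{equation}
with independent $Z,\widetilde Z\sim N(0,1)$ and $S\sim\chi^2_\nu$. Because of the shared scale, $X$ carries information about $Y$ even at $\rho=0$, where Kendall's tau and Spearman's rho vanish. This information is detected by the coefficient of Dette, Siburg and Stoimenov \cite{DSS} and Chatterjee \cite{Chatterjee}. For any random vector with continuous margins and copula $C_{\nu,\rho}$, that coefficient equals
\begin{equation}\label{eq:xi}
 \xi(\nu,\rho)=6\int_0^1\!\!\int_0^1\bigl(\partial_1C_{\nu,\rho}(u,v)\bigr)^2\dd u\dd v-2 .
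\end{equation}

Fuchs \cite[Theorem~2.2]{Fuchs} evaluated \eqref{eq:xi} in closed form; his result is Theorem~\ref{thm:main} below. Most of his proof, the only one we know of, is spent on reducing the double integral to an average of a Gauss hypergeometric function \cite[Lemmas~5.1 and~5.2]{Fuchs}. He writes the integrand in terms of a squared hypergeometric function and makes three changes of variables. He then identifies the law of the resulting random variable by computing all its moments. The remaining expectation is found from a differential equation, which comes from the Stein identity of the beta distribution and a series expansion. The boundary cases rest on general continuity and semicontinuity theorems for $\xi$.

Our main contribution is a proof that needs none of these steps. Let $Y'$ be an independent copy of $Y$, which serves as a random threshold. The conditional probability of falling below $Y'$ is a function of $(Y'-\rho X)/\sqrt{1+X^2}$. Multiplying this ratio by the independent radius $\sqrt{S+Z^2}$ removes the denominator and leaves a conditionally normal variable, in which $Y'$ and $\rho$ only contribute to the variance. The threshold can therefore be moved to the median $0$ at the price of a random correlation parameter (Lemma~\ref{lem:law}). The median case takes one integration by parts (Lemma~\ref{lem:median}). The outcome, Proposition~\ref{prop:median}, is equivalent to \cite[Lemma~5.2]{Fuchs}. From there we finish as Fuchs does, with Gauss's connection formula and termwise integration.

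A second contribution is a new proof that $\xi$ decreases strictly in $\nu$. In \cite[Lemma~5.5]{Fuchs}, this is derived from the unimodality of certain density ratios, stochastic orderings of weighted distributions, and a comparison of derivatives whose order grows with $\nu$. We show that the slope of $\xi$ in the angle $\arccos\rho$ solves a second-order boundary value problem, and compare two solutions at a maximum of their difference.

The individual tools have precedents. Conditioning on the scales is the usual way to compute rank correlations of normal variance mixtures; see, e.g., \cite{HV}. Our beta law also appears, as a ratio of independent scales, in Siburg's bound on $\xi$ for volatility models \cite[Section~4]{Siburg}. Cancelling an independent gamma factor from an identity in law is a standard device \cite{CY}. Lemma~\ref{lem:median} follows Plackett's idea of differentiating in the correlation parameter \cite{Plackett}, which Genz \cite{Genz} extended to $t$ distributions; Ansari and Fuchs \cite[Lemma~8.1]{AF} use a related calculation to compare $t$ distributions with equal degrees of freedom. For one-dimensional maximum principles, see \cite{PW}. We do not rely on any result from these works or from \cite{Fuchs}.

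Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them.

\section{Chatterjee's rank correlation in the Student-$t$ family}\label{sec:main}

We work with the vector \eqref{eq:model}, which is a standard bivariate $t$ vector divided by $\sqrt\nu$. Its density is $\frac{\nu}{2\pi\sigma}\bigl(1+x^2+(y-\rho x)^2/\sigma^2\bigr)^{-\nu/2-1}$. Define a density $f$ and a distribution function $F$ by
\[
 f(x)=\frac{\nu}{2\pi c}\,(1+x^2)^{-(\nu+1)/2},\qquad
 F'(t)=c\,(1+t^2)^{-\nu/2-1},\qquad
 c=\frac{\Gamma(\frac\nu2+1)}{\sqrt\pi\,\Gamma(\frac{\nu+1}2)} .
\]
Both margins have density $f$, and dividing the joint density by $f(x)$ gives the familiar formula
\[
 \PP(Y\le y\mid X=x)=F\Bigl(\frac{y-\rho x}{\sigma\sqrt{1+x^2}}\Bigr).
\]
Put $g=F(1-F)$, an even function that vanishes at $\pm\infty$. Since $\partial_1C_{\nu,\rho}$ has integral $1/2$ over the unit square, \eqref{eq:xi} becomes
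\begin{equation}\label{eq:start}
 1-\xi(\nu,\rho)=6\int_{\R^2}g\Bigl(\frac{y-\rho x}{\sigma\sqrt{1+x^2}}\Bigr)f(x)f(y)\dd x\dd y .
\end{equation}

\subsection{Explicit representations}

We write $(a)_j=a(a+1)\cdots(a+j-1)$ and
${}_pF_q(a_1,\dots,a_p;b_1,\dots,b_q;z)=\sum_{j\ge0}\frac{(a_1)_j\cdots(a_p)_j}{(b_1)_j\cdots(b_q)_j}\frac{z^j}{j!}$.
Call $\nu>0$ \emph{admissible} if $\nu\notin\{\frac12,\frac32,\frac52,\dots\}$. For such $\nu$, let
\begin{align*}
 \mathcal A_\nu(z)&={}_4F_3\bigl(\tfrac12,\tfrac12,\tfrac{\nu+1}2,\tfrac{1-\nu}2;\ \tfrac32,\nu+\tfrac12,\tfrac12-\nu;\ z\bigr),\\
 \mathcal B_\nu(z)&={}_4F_3\bigl(\nu+1,\nu+1,\tfrac\nu2+1,\tfrac{3\nu}2+1;\ \nu+\tfrac32,\nu+2,2\nu+1;\ z\bigr),\\
 e_\nu&=\frac{3\cos(\frac{\pi\nu}2)\,\Gamma(\frac\nu2+1)\,\Gamma(\frac{3\nu}2+1)\,\Gamma(-\nu-\frac12)}
 {2^{2\nu+1}(\nu+1)\,\pi^2\,\Gamma(\nu+\frac12)} .
\end{align*}
In each series, the sum of the lower parameters exceeds that of the upper ones by $1/2$. The coefficients are therefore $O(j^{-3/2})$, and both series converge absolutely on $[0,1]$.

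\begin{theorem}[Hypergeometric representation; {\cite[Theorem~2.2]{Fuchs}}]\label{thm:main}
For admissible $\nu$ and $|\rho|<1$,
\begin{equation}\label{eq:main}
 \xi(\nu,\rho)=1-\frac{3\sqrt{1-\rho^2}}{\pi}\,\mathcal A_\nu(1-\rho^2)-(1-\rho^2)^{\nu+1}\,e_\nu\,\mathcal B_\nu(1-\rho^2).
\end{equation}
As $\nu$ tends to some $\nu_0\in\{\frac12,\frac32,\frac52,\dots\}$, the right-hand side converges to $\xi(\nu_0,\rho)$. For every $\nu>0$, the expression so defined tends to $\xi(\nu,\pm1)=1$ as $\rho\to\pm1$.
\end{theorem}

The theorem is the series expansion of a formula that is valid for all $\nu>0$. To state it, set
\[
 U=\frac{X}{\sqrt{1+X^2}},\qquad k(s)=\sqrt{s^{-2}-1},\qquad J(s)=\E\bigl[g(k(s)U)\bigr],\qquad 0<s<1 .
\]
Thus $J(s)$ is the integral over $x$ in \eqref{eq:start}, taken at the median $y=0$ and with correlation parameter $\sqrt{1-s^2}$.

\begin{proposition}[Reduction to the median]\label{prop:median}
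Let $\nu>0$ and $|\rho|<1$, and let $B$ have the beta distribution $\beta(\frac\nu2,\frac\nu2)$. Then
\begin{equation}\label{eq:mixture}
 1-\xi(\nu,\rho)=6\,\E\bigl[J(\sigma\sqrt B)\bigr].
\end{equation}
Moreover, $J(0+)=0$ and
\begin{equation}\label{eq:Jprime}
 J'(s)=\frac c\pi\int_\R\frac{(1+s^2t^2)^{(\nu-1)/2}}{(1+t^2)^{\nu+1}}\dd t,\qquad 0<s<1 .
\end{equation}
\end{proposition}

\begin{example}[Cauchy copula]
For $\nu=1$ we have $c=1/2$, $J(s)=s/4$ and $\E[\sqrt B]=2/\pi$. Hence $\xi(1,\rho)=1-3\sqrt{1-\rho^2}/\pi$, in agreement with \cite[Example~2.4]{Fuchs}.
\end{example}

\subsection{Monotonicity in the parameters}

The next two statements are the monotonicity assertions of \cite[Theorems~2.7 and~2.8]{Fuchs}. The first can be read off from \eqref{eq:mixture}, because $J'>0$.

\begin{corollary}[Monotonicity in the correlation parameter]
For every $\nu>0$, the value $\xi(\nu,\rho)$ increases strictly with $|\rho|$.
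\end{corollary}

The second needs a separate argument, since both $J$ and the law of $B$ change with $\nu$.

\begin{theorem}[Monotonicity in the degrees of freedom]\label{thm:nu}
If $0<\nu_1<\nu_2$ and $|\rho|<1$, then $\xi(\nu_1,\rho)>\xi(\nu_2,\rho)$.
\end{theorem}

\section{Proofs of Section \ref{sec:main}}\label{sec:proofs}

Let $Z,Z'\sim N(0,1)$, $S,S'\sim\chi_\nu^2$ and $B\sim\beta(\frac\nu2,\frac\nu2)$ be independent, and put $X=Z/\sqrt S$ and $Y'=Z'/\sqrt{S'}$. Then \eqref{eq:start} reads
\begin{equation}\label{eq:T}
 1-\xi(\nu,\rho)=6\,\E[g(T)],\qquad T=\frac{Y'-\rho X}{\sigma\sqrt{1+X^2}} .
\end{equation}
We begin by identifying the law of $T$.

\begin{lemma}\label{lem:law}
The variables $T$ and $T^*=k(\sigma\sqrt B)\,U$ have the same distribution.
\end{lemma}

\begin{proof}
Let $R=\sqrt{S+Z^2}=\sqrt S\sqrt{1+X^2}$. Then
\[
 RT=\frac{Z'\sqrt{S/S'}-\rho Z}{\sigma},\qquad RT^*=k(\sigma\sqrt B)\,Z .
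\]
Given $(S,S',B)$, both variables are centered normal, with respective variances
\[
 \frac{S/S'+\rho^2}{\sigma^2}=\frac{S+S'}{\sigma^2S'}-1\qquad\text{and}\qquad\frac1{\sigma^2B}-1 .
\]
Since $S'/(S+S')\deq B$, it follows that $RT\deq RT^*$.

It remains to cancel $R$. The sum and the ratio of the independent chi-squared variables $Z^2$ and $S$ are independent, and the sign of $Z$ is independent of this pair. So $R$ is independent of $(X,Y',B)$, and hence of $T$ and $T^*$. The characteristic function of $\log R$ is $t\mapsto2^{it/2}\,\Gamma(\frac{\nu+1+it}2)/\Gamma(\frac{\nu+1}2)$, which has no zeros. Dividing by it gives $\log|T|\deq\log|T^*|$. As $T$ and $T^*$ are symmetric, $T\deq T^*$.
\end{proof}

Next we treat the median.

\begin{lemma}\label{lem:median}
The function $J$ satisfies $J(0+)=0$ and \eqref{eq:Jprime}.
\end{lemma}

\begin{proof}
Since $k(s)\to\infty$ as $s\downarrow0$, bounded convergence gives $J(0+)=0$. Write $k=k(s)$, $p=F(kx/\sqrt{1+x^2})$ and $D=1+x^2/s^2$, so that $J(s)=\int_\R p(1-p)f\dd x$. From $1+k^2x^2/(1+x^2)=D/(1+x^2)$ and $k'=-1/(ks^3)$ we obtain
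\[
 \partial_xp=ck\,(1+x^2)^{(\nu-1)/2}D^{-\nu/2-1},\qquad
 f\,\partial_sp=-\frac{\nu x\,D^{-\nu/2-1}}{2\pi ks^3}=\frac{\partial_x(D^{-\nu/2})}{2\pi ks}.
\]
Locally uniformly in $s\in(0,1)$, the second expression is bounded by a multiple of the integrable function $|x|(1+x^2)^{-\nu/2-1}$. We may thus differentiate under the integral. As $D^{-\nu/2}$ vanishes at $x=\pm\infty$, integration by parts gives
\[
 J'(s)=\frac1{2\pi ks}\int_\R(1-2p)\,\partial_x(D^{-\nu/2})\dd x
 =\frac1{\pi ks}\int_\R D^{-\nu/2}\,\partial_xp\dd x
 =\frac c{\pi s}\int_\R\frac{(1+x^2)^{(\nu-1)/2}}{D^{\nu+1}}\dd x .
\]
The substitution $x=st$ yields \eqref{eq:Jprime}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:median}}]
By Lemma~\ref{lem:law} and the independence of $B$ and $U$, we have $\E[g(T)]=\E[J(\sigma\sqrt B)]$. Now apply \eqref{eq:T} and Lemma~\ref{lem:median}.
\end{proof}

To expand \eqref{eq:Jprime}, we use Euler's integral combined with Gauss's connection formula \cite[15.3.1 and 15.3.6]{AS}. For $\alpha\in\R$, $\gamma>\beta>0$, $\delta=\gamma-\alpha-\beta\notin\mathbb Z$ and $0<z<1$, they state that
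\begin{align}
 &\int_0^\infty x^{\beta-1}(1+x)^{\alpha-\gamma}(1+zx)^{-\alpha}\dd x
 =\frac{\Gamma(\beta)\Gamma(\gamma-\beta)}{\Gamma(\gamma)}\,{}_2F_1(\alpha,\beta;\gamma;1-z)\notag\\
 &\qquad=\frac{\Gamma(\beta)\Gamma(\delta)}{\Gamma(\gamma-\alpha)}\,{}_2F_1(\alpha,\beta;1-\delta;z)
 +\frac{\Gamma(\gamma-\beta)\Gamma(-\delta)}{\Gamma(\alpha)}\,z^\delta\,{}_2F_1(\gamma-\alpha,\gamma-\beta;1+\delta;z),\label{eq:Gauss}
\end{align}
where $1/\Gamma$ is zero at the poles of $\Gamma$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $\nu$ be admissible. Substitute $x=t^2$ in \eqref{eq:Jprime} and apply \eqref{eq:Gauss} with $(\alpha,\beta,\gamma)=(\frac{1-\nu}2,\frac12,\frac{\nu+3}2)$, so that $\delta=\nu+\frac12$. This gives
\begin{equation}\label{eq:Jseries}
 J'(s)=\kappa_1\,{}_2F_1\bigl(\tfrac{1-\nu}2,\tfrac12;\tfrac12-\nu;s^2\bigr)
 +\kappa_2\,s^{2\nu+1}\,{}_2F_1\bigl(\nu+1,\tfrac\nu2+1;\nu+\tfrac32;s^2\bigr),
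\end{equation}
where
\[
 \kappa_1=\frac{c\,\Gamma(\nu+\frac12)}{\sqrt\pi\,\Gamma(\nu+1)},\qquad
 \kappa_2=\frac{c\,\Gamma(\frac\nu2+1)\,\Gamma(-\nu-\frac12)}{\pi\,\Gamma(\frac{1-\nu}2)} .
\]
By Proposition~\ref{prop:median}, $1-\xi(\nu,\rho)=6\,\E\int_0^{\sigma\sqrt B}J'(s)\dd s$. The moments of $B$ are $\mu_q=\E[B^q]=\frac{\Gamma(\nu)\Gamma(q+\nu/2)}{\Gamma(\nu/2)\Gamma(q+\nu)}$. Hence, for $q>0$ and $j=0,1,2,\dots$,
\[
 \E\int_0^{\sigma\sqrt B}s^{2q-1+2j}\dd s=\frac{\mu_{q+j}\,\sigma^{2q+2j}}{2(q+j)}
 =\frac{\mu_q\,\sigma^{2q}}{2q}\cdot\frac{(q)_j\,(q+\frac\nu2)_j}{(q+1)_j\,(q+\nu)_j}\,\sigma^{2j}.
\]
So termwise integration appends the upper parameters $q,\,q+\frac\nu2$ and the lower parameters $q+1,\,q+\nu$ to each series in \eqref{eq:Jseries}, with $q=\frac12$ for the first and $q=\nu+1$ for the second. The result is
\[
 1-\xi(\nu,\rho)=6\kappa_1\mu_{1/2}\;\sigma\,\mathcal A_\nu(\sigma^2)
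 +\frac{3\kappa_2\,\mu_{\nu+1}}{\nu+1}\;\sigma^{2\nu+2}\,\mathcal B_\nu(\sigma^2).
\]
Fubini's theorem justifies this for all $\sigma\in(0,1]$, including the case $\rho=0$, because the integrated series converge absolutely. For the constants, the definition of $c$ and the duplication formula $\sqrt\pi\,\Gamma(2\nu+1)=2^{2\nu}\Gamma(\nu+\frac12)\Gamma(\nu+1)$ give
\[
 c\,\mu_{1/2}=\frac{\Gamma(\nu+1)}{2\sqrt\pi\,\Gamma(\nu+\frac12)},\qquad
 c\,\mu_{\nu+1}=\frac{\Gamma(\frac{3\nu}2+1)}{2^{2\nu+1}\,\Gamma(\frac{1+\nu}2)\,\Gamma(\nu+\frac12)} .
\]
Thus $6\kappa_1\mu_{1/2}=3/\pi$. Since $1/\bigl(\Gamma(\frac{1+\nu}2)\Gamma(\frac{1-\nu}2)\bigr)=\cos(\frac{\pi\nu}2)/\pi$, we also get $3\kappa_2\mu_{\nu+1}/(\nu+1)=e_\nu$. This proves \eqref{eq:main}.

The densities $f$ and $F'$ are pointwise continuous in $\nu$, hence continuous in $L^1$ by Scheff\'e's lemma. In particular, $g$ is continuous in $\nu$ in the supremum norm. By \eqref{eq:start}, $\nu\mapsto\xi(\nu,\rho)$ is then continuous on $(0,\infty)$, which settles the half-integers. Finally, for any $\nu>0$, \eqref{eq:mixture} and bounded convergence give $\xi(\nu,\rho)\to1$ as $\sigma\downarrow0$. This is the value at $\rho=\pm1$, where $Y=\pm X$.
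\end{proof}

The rest of this section concerns Theorem~\ref{thm:nu} only. Write $\rho=\cos\theta$ and $\sigma=\sin\theta$ with $\theta\in[0,\pi/2]$. The integrand in \eqref{eq:Jprime} is at most $(1+t^2)^{-\nu/2-1}$, so $J'$ extends to a positive continuous function on $[0,1]$. Therefore \eqref{eq:mixture} gives
\begin{equation}\label{eq:slope}
 \frac\pi3\bigl(1-\xi(\nu,\cos\theta)\bigr)=\int_0^\theta\varphi_\nu(t)\dd t,\qquad
 \varphi_\nu(\theta)=2\pi\cos\theta\;\E\bigl[\sqrt B\,J'(\sqrt B\sin\theta)\bigr].
\end{equation}
The function $\varphi_\nu$ is continuous on $[0,\pi/2]$, positive on $[0,\pi/2)$ and zero at $\pi/2$. For admissible $\nu$, we also have $\varphi_\nu(0)=2\pi\kappa_1\mu_{1/2}=1$.

\begin{lemma}\label{lem:ode}
Let $\nu$ be admissible. On $(0,\pi/2)$ we have $0<\varphi_\nu<1$, and $\psi_\nu=\arcsin\varphi_\nu$ is a smooth solution of $\psi''=H(\nu,\theta,\psi,\psi')$, where
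\[
 H(\nu,\theta,y,v)=N^2\tan y-2\nu N\cot\theta,\qquad N=\sqrt{3\nu^2+v^2}.
\]
\end{lemma}

\begin{proof}
Let $n$ run through the two disjoint progressions $1,3,5,\dots$ and $2\nu,2\nu+2,2\nu+4,\dots$. By \eqref{eq:main}, the left-hand side of \eqref{eq:slope} has the form $\sum_na_n\sigma^n/n$ with $a_{2\nu}=0$. Comparing consecutive terms of $\mathcal A_\nu$, and of $\mathcal B_\nu$, gives in both cases
\[
 (n+1)(n^2-4\nu^2)\,a_{n+2}=n(n^2-\nu^2)\,a_n ,
\]
which holds trivially for $n=2\nu$. In terms of $d_n=(n+1)a_{n+2}-na_n$, this says that $nd_n=\nu^2(3a_n+4d_n/n)$. On $(0,\pi/2)$ we may differentiate term by term in $\theta$. For $\varphi=\varphi_\nu$ we find $\varphi=\cos\theta\sum_na_n\sigma^{n-1}$ and $\varphi'=\sum_nd_n\sigma^n$. With $w=-2\sum_nd_n\sigma^n/n$, it follows that
\begin{equation}\label{eq:system}
 \varphi''=\nu^2(3\varphi-2w\cot\theta),\qquad w'=-2\varphi'\cot\theta .
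\end{equation}
By \eqref{eq:system}, the function $w^2-(\varphi'/\nu)^2+3\varphi^2$ has derivative zero. As $\theta\downarrow0$, we have $(\varphi,\varphi',w)\to(1,0,0)$. Hence the functions $w_\pm=w\pm\varphi'/\nu$ satisfy
\begin{equation}\label{eq:first}
 w_+w_-=w^2-(\varphi'/\nu)^2=3(1-\varphi^2).
\end{equation}

To determine their signs, note that \eqref{eq:system} also gives $(\sigma^{\pm2\nu}w_\pm)'=\pm3\nu\,\sigma^{\pm2\nu}\varphi$. So $\sigma^{2\nu}w_+$ increases from $0$, and $w_+>0$. By \eqref{eq:first} and $\varphi(\pi/2)=0$, the function $w_-$ is positive near $\pi/2$. Since $\sigma^{-2\nu}w_-$ decreases, $w_->0$ throughout. Consequently $w>0$ and $\varphi<1$.

Now put $\varphi=\sin\psi$ and $N=\sqrt{3\nu^2+\psi'^2}$. Then \eqref{eq:first} reads $\nu w=N\cos\psi$, and the first equation in \eqref{eq:system} becomes
\[
 \psi''\cos\psi-\psi'^2\sin\psi=3\nu^2\sin\psi-2\nu N\cos\psi\cot\theta .
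\]
Dividing by $\cos\psi$ proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nu}}]
Define $\psi_\infty(\theta)=\arctan\bigl(\frac2{\sqrt3}\cot\theta\bigr)$. Like every $\psi_\nu$ with admissible $\nu$, it extends continuously to $[0,\pi/2]$ with boundary values $\pi/2$ and $0$. Since $\psi_\infty'=-2\sqrt3/(3+\cos^2\theta)$, we have $\psi_\infty''<0$ on $(0,\pi/2)$. For all $\nu>0$, $v\in\R$ and $\theta,y\in(0,\pi/2)$, the function $H$ is increasing in $y$. The inequalities $N\ge\sqrt3\,\nu$ and $N+3\nu^2/N\ge2\sqrt3\,\nu$ further show that
\begin{align}
 H&\ge\tfrac2{\sqrt3}\,N\,(N-\sqrt3\,\nu)\cot\theta\ge0&&\text{if }y\ge\psi_\infty(\theta),\label{eq:H1}\\
 \partial_\nu H&=6\nu\tan y-2\Bigl(N+\frac{3\nu^2}N\Bigr)\cot\theta\le6\nu\bigl(\tan y-\tan\psi_\infty(\theta)\bigr)<0&&\text{if }y<\psi_\infty(\theta).\label{eq:H2}
\end{align}

First, $\psi_\nu<\psi_\infty$ on $(0,\pi/2)$ for admissible $\nu$. Otherwise $\psi_\nu-\psi_\infty$, which vanishes at both endpoints, would have a nonnegative maximum at an interior point. There $\psi_\nu''\le\psi_\infty''<0$, contrary to Lemma~\ref{lem:ode} and \eqref{eq:H1}.

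Second, $\psi_{\nu_1}<\psi_{\nu_2}$ on $(0,\pi/2)$ for admissible $\nu_1<\nu_2$. Otherwise $\psi_{\nu_1}-\psi_{\nu_2}$ would have a nonnegative maximum at an interior point $\theta$. There the two functions have a common slope $v$, and $\psi_{\nu_1}''\le\psi_{\nu_2}''$. But $\psi_{\nu_2}<\psi_\infty$, so \eqref{eq:H2} yields the contradiction
\[
 \psi_{\nu_1}''=H(\nu_1,\theta,\psi_{\nu_1},v)\ge H(\nu_1,\theta,\psi_{\nu_2},v)>H(\nu_2,\theta,\psi_{\nu_2},v)=\psi_{\nu_2}'' .
\]

Thus $\varphi_{\nu_1}<\varphi_{\nu_2}$ on $(0,\pi/2)$. As $\xi$ is even in $\rho$, \eqref{eq:slope} with $\theta=\arccos|\rho|$ gives $\xi(\nu_1,\rho)>\xi(\nu_2,\rho)$. The continuous function $\nu\mapsto\xi(\nu,\rho)$ is therefore strictly decreasing on a dense subset of $(0,\infty)$, and hence on all of $(0,\infty)$.
\end{proof}

\end{document}
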